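# Posterior consistency and contraction in Bayesian functional regression: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the result of Berrendero, Coín and Cuevas on strong posterior consistency and nearly parametric contraction in functional linear regression with an unknown number of impact points. The parameter space is cut into boxes on which the log-likelihood oscillates by at most a small multiple of one i.i.d. sum. This estimate controls both the numerator and the denominator in Bayes' formula. Together with Walker's square-root inequality, it gives a finite-sample bound from which consistency and the rate follow at once. No sieves, tests, Kullback–Leibler neighborhoods or general contraction theorems are used. The conclusion is stronger than the original one: contraction holds almost surely, for Hölder trajectories, and under a weaker tail condition on the prior. We also give a direct proof of the companion Doob-type theorem for the parameters.

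**Keywords:** functional regression · impact points · Bayesian inference · posterior consistency · contraction rates

## 1 Introduction

A convenient way to relate a scalar response to a random curve is to let it depend on the values of the curve at a few unknown instants, called impact points (Kneip et al., 2016). Berrendero, Coín and Cuevas (2023), henceforth BCC, treat all such models at once by placing a prior on a dense subspace of the reproducing kernel Hilbert space (RKHS) of the regressor. The number of impact points is then random and possibly unbounded, so the behavior of the posterior is not covered by finite-dimensional theory.

The main theoretical result of BCC is that the posterior is strongly consistent in Hellinger distance and contracts at rate $n^{-\gamma}$, for any prescribed $\gamma<1/2$, when the prior on the number of points decays fast enough (their Theorems 9 and 11). Our goal is to prove both statements from first principles; they are contained in Theorem 3 below. BCC also prove consistency for the parameters themselves at prior-almost every value (their Theorem 5), which we recover in Theorem 1 by a separate short argument.

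#### Sieves and tests, shortcomings and alternatives

The proof in BCC, which is the only one we know, verifies the hypotheses of Theorems 6.23 and 8.9 in Ghosal and van der Vaart (2017). It bounds the Hellinger distance, the Kullback–Leibler divergence and the second Kullback–Leibler variation in terms of the parameters. It then builds two sieves, each balancing metric entropy against prior tail mass. The general theorems rest in turn on exponentially powerful tests and on a lower bound for the marginal likelihood (Ghosal et al., 2000).

Other general methods are available. The closest to ours is that of Walker (2004) and Walker et al. (2007), who bound the posterior mass of each set in a countable cover by its square root. We borrow this step, as well as the idea of summing over the order of the model under a tail of type $e^{-\delta p\log p}$. Their argument requires a cover by Hellinger balls, a martingale built from the predictive densities of each ball, and a separate Kullback–Leibler bound for the denominator. Xing (2008) obtains almost sure rates along these lines, and Jiang (2014) derives related bounds for model averaging from tests between convex sets. Another route uses upper brackets for the likelihood (Barron et al., 1999), which Zhang (2006) combines with powers of prior masses through an information inequality.

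Our contribution is the observation that in this model a single pointwise inequality does the work of the three divergence estimates, of the tests or martingales, and of the lemma on the marginal likelihood. Controlling a likelihood on small parameter sets by an envelope and the law of large numbers is an old idea (Wald, 1949). Here we shrink the sets as the dimension grows, so that *the same* envelope serves in all dimensions. It then factors out of the whole posterior, and what remains is to count boxes and sum a geometric series.

#### Some essentials on likelihood ratios and notation

For positive probability densities $f_0$ and $f$, the Hellinger distance is given by $d_H^2(f_0,f)=1-\int\sqrt{f_0f}$. If $R_n$ is the likelihood ratio of $f$ to $f_0$ for $n$ independent observations from $f_0$, then

$$
\mathbb E_0R_n=1,\qquad \mathbb E_0\sqrt{R_n}=\big(1-d_H^2(f_0,f)\big)^n\le e^{-n\,d_H^2(f_0,f)}. \tag{1.1}
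$$

We also use that nonnegative random variables with summable expectations tend to zero almost surely, because their sum is almost surely finite. These facts and the strong law of large numbers are all the probability needed for Theorem 3. The symbol $\lesssim$ denotes inequality up to a constant that depends only on the model, the prior and the true parameter.

#### Organization of the article

Section 2 describes the model. Section 3 states the results and compares them with those of BCC, and Section 4 concludes. Complete proofs are in Appendix A, where the proof of the main theorem (Section A.2) can be read on its own.

## 2 The Bayesian model for RKHS-based functional regression

Let $X$ be a centered second-order process with trajectories in $\mathcal C[0,1]$, law $Q_X$ and continuous covariance function $K$. A parameter with $p\ge1$ components is a vector $\theta=(\beta_1,\dots,\beta_p,t_1,\dots,t_p,\alpha,\sigma^2)$ in

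$$
\Theta_p=\mathbb R^p\times[0,1]^p\times\mathbb R\times[0,\infty),
$$

and $\Theta$ is the disjoint union of these spaces. Under $\theta$ the response is

$$
Y=\mu_\theta(X)+\sigma Z,\qquad \mu_\theta(x)=\alpha+\sum_{j=1}^p\beta_jx(t_j), \tag{2.1}
$$

where $Z\sim\mathcal N(0,1)$ is independent of $X$. In RKHS terms, the slope function is $\sum_j\beta_jK(t_j,\cdot)$. The map $(\theta,x)\mapsto\mu_\theta(x)$ is continuous, so the model is jointly measurable.

#### Prior distributions

The prior $\Pi$ may be any Borel probability measure on $\Theta$, which includes the hierarchical priors in Section 3 of BCC. We write $\pi(p)=\Pi(\Theta_p)$, and $\Pi_n$ for the posterior given i.i.d. observations $(X_1,Y_1),\dots,(X_n,Y_n)$. The true parameter is $\theta_0\in\Theta_{p_0}$. The corresponding law of the data sequence is $P_0^\infty$, with expectation $\mathbb E_0$.

## 3 Posterior consistency

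The posterior is *strongly consistent* if the mass it gives to each neighborhood of the truth tends to one $P_0^\infty$-almost surely. It *contracts at rate* $\varepsilon_n$ if, whenever $M_n\to\infty$, the mass at distance at least $M_n\varepsilon_n$ from the truth tends to zero in probability. We consider first neighborhoods of the parameter and then neighborhoods of the density.

### 3.1 Consistency via Lévy's zero-one law

A *relabeling* of $\theta$ is a permutation of the pairs $(\beta_j,t_j)$, and it leaves (2.1) unchanged. For $\theta\in\Theta_p$, let $\tilde B(\theta,\varepsilon)$ be the set of points of $\Theta_p$ at Euclidean distance less than $\varepsilon$ from some relabeling of $\theta$. Let $\Theta^\circ$ be the open subset of $\Theta$ on which the $t_j$ are distinct and the $\beta_j$ are nonzero.

**Theorem 1.** *Let $K$ be strictly positive definite and let $\Pi(\Theta^\circ)=1$. There is a Borel set $\Theta_*$, invariant under relabeling and with $\Pi(\Theta_*)=1$, such that for every $\theta_0\in\Theta_*$ and $\varepsilon>0$,*

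$$
\Pi_n\big(\tilde B(\theta_0,\varepsilon)\big)\to1\quad\text{and}\quad\Pi_n(\Theta_{p_0})\to1\qquad P_0^\infty\text{-a.s.}
$$

This contains Theorem 5 of BCC, which assumes in addition that the $|\beta_j|$ are bounded away from zero. Following Miller (2023), they pass to an ordered parameter space, apply the theorem of Doob (1949) there, and transfer the conclusion back. We use Doob's martingale idea directly. The delicate part of his theorem, the measurable recovery of the parameter from the data, is easy here because the slope function is the moment $t\mapsto\mathbb E[YX(t)]$.

#### A remark on Lebesgue consistency

Suppose that every relabeling-invariant $\Pi$-null Borel subset of each $\Theta_p$ is Lebesgue-null, as happens under hypotheses (i) and (ii) of Proposition 6 in BCC. Then each $\Theta_p\setminus\Theta_*$ is Lebesgue-null, which is the conclusion of that proposition. Removing the lower bound on the coefficients matters here. Such a bound makes a set $\{\min_j|\beta_j|<c\}$ of positive Lebesgue measure null for the prior, and is therefore incompatible with those hypotheses.

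### 3.2 Consistency and contraction rates via a partition into boxes

In this subsection we adopt the compact parameter spaces that BCC use for their Theorems 9 and 11,

$$
\Theta_p=[-M_B,M_B]^p\times[0,1]^p\times[-M_A,M_A]\times[\sigma^2_{\min},\sigma^2_{\max}], \tag{3.1}
$$

with $M_A,M_B>0$ and $0<\sigma^2_{\min}<\sigma^2_{\max}$. With respect to the product of $Q_X$ and Lebesgue measure, $(X,Y)$ has density

$$
f_\theta(x,y)=(2\pi\sigma^2)^{-1/2}\exp\{-(y-\mu_\theta(x))^2/(2\sigma^2)\}.
$$

Write $f_0=f_{\theta_0}$ and $A_\varepsilon=\{\theta\in\Theta:d_H(f_0,f_\theta)\ge\varepsilon\}$.

**Condition 2** (Hölder trajectories). For some $a\in(0,1]$, the quantity

$$
L(x)=\sup_{s\ne t}\frac{|x(t)-x(s)|}{|t-s|^a}
$$

satisfies $\mathbb E[L(X)^2]<\infty$.

The case $a=1$ is Condition 8 of BCC. We can now state the main result.

**Theorem 3.** *Assume (3.1) and Condition 2, and let $\pi(p)=O(e^{-\delta p\log p})$ with $a\delta>8$.*

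*(i) If every neighborhood of $\theta_0$ in $\Theta_{p_0}$ has positive prior mass, then $\Pi_n(A_\varepsilon)\to0$ $P_0^\infty$-a.s. for every $\varepsilon>0$.*

*(ii) Let $0<\gamma<1/2$ and $a\delta>4(3-4\gamma)/(1-2\gamma)$. If the restriction of $\Pi$ to $\Theta_{p_0}$ has a Lebesgue density bounded away from zero near $\theta_0$, then*

$$
\Pi_n\big(\theta:d_H(f_0,f_\theta)\ge n^{-\gamma}\big)\to0\qquad P_0^\infty\text{-a.s.}
$$

To compare with the original statements, take $a=1$. Theorem 9 of BCC assumes $\pi(p)=O(e^{-\delta' p(\log p)^k})$ for some $\delta'>0$ and $k>1$. This implies our tail condition for every $\delta$, so that theorem follows from (i). Their Theorem 11 assumes $\delta>16(3-4\gamma)/(1-2\gamma)$ and concludes that $\Pi_n(A_{M_nn^{-\gamma}})\to0$ in probability, so it follows from (ii).

With their constant, (ii) in fact applies already for $a=1/4$. This admits Brownian motion and the other examples at the end of Appendix A.

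#### A remark on heavier tails

Theorem 3 excludes untruncated Poisson and geometric priors on $p$. A few more lines cover these priors and improve the rate. This refinement is not needed to obtain the results of BCC.

**Proposition 4.** *Assume (3.1), Condition 2 and the density hypothesis of Theorem 3(ii). If $\pi(p)=O(e^{-\eta p})$ for some $\eta>0$, then there is a constant $M$ such that*

$$
\Pi_n\big(\theta:d_H(f_0,f_\theta)\ge Mn^{-1/2}\log n\big)\to0\qquad P_0^\infty\text{-a.s.}
$$

## 4 Conclusion

Hellinger consistency and contraction in the impact points model are two instances of one inequality, (A.4) below. A fixed partition gives the first, and a partition refined with the sample size gives the second. The Gaussian form of the likelihood enters only through the oscillation bound (A.1). That bound also holds for the logistic log-likelihood $y\mu-\log(1+e^\mu)$, which is 1-Lipschitz in $\mu$ for $y\in\{0,1\}$. Hence Theorem 3 and Proposition 4 hold for functional logistic regression as well, with the coordinate $\sigma^2$ deleted.

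## Appendix A. Proofs of posterior consistency

### A.1 Consistency via Lévy's zero-one law

Lévy's law states that, for a filtration $(\mathcal F_n)$ and an event $E$ that belongs to $\sigma(\bigcup_n\mathcal F_n)$ up to a null set, $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely.

#### Proof of Theorem 1

*Moments identify the parameter.* Let $T(\theta)\in\mathbb R^{\mathbb N}$ list the moments

$$
\mathbb E_\theta Y=\alpha,\qquad \mathbb E_\theta Y^2=\alpha^2+\sum_{j,k}\beta_j\beta_kK(t_j,t_k)+\sigma^2,\qquad \mathbb E_\theta[YX(q)]=\sum_j\beta_jK(t_j,q),
$$

where $q$ ranges over the rationals in $[0,1]$. Since $K$ is continuous, $T$ is continuous and $T(\theta)$ determines the function $\sum_j\beta_jK(t_j,\cdot)$. Strict positive definiteness makes the functions $K(t,\cdot)$ linearly independent. On $\Theta^\circ$, therefore, $T(\theta)$ determines the set of pairs $(\beta_j,t_j)$, and then $\alpha$ and $\sigma^2$.

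*Invariant open sets are observable.* Let $U\subseteq\Theta$ be open and invariant under relabeling. For $\theta\in\Theta^\circ$, the previous step shows that $\theta\in U$ if and only if $T(\theta)\in T(U\cap\Theta^\circ)$. The last set is Borel: $U\cap\Theta^\circ$ is a countable union of compact sets, and so is its continuous image.

Under the joint law of $\theta\sim\Pi$ and the data, $T(\theta)$ is almost surely the limit of the corresponding sample moments. Thus $\{\theta\in U\}$ agrees almost surely with an event defined by the data sequence, and Lévy's law gives $\Pi_n(U)\to\mathbf 1_U(\theta)$ almost surely.

*Fixing the true value.* Consider the countably many sets $U=\tilde B(\xi,1/k)$, with $k\in\mathbb N$ and $\xi$ in a countable dense subset of $\Theta$. Let $\Theta_*$ consist of those $\theta_0$ for which $\Pi_n(U)\to\mathbf 1_U(\theta_0)$ $P_0^\infty$-a.s. for all these $U$. This set is invariant under relabeling, and by Fubini's theorem it is Borel and has prior mass one.

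Given $\theta_0\in\Theta_*$ and $\varepsilon>0$, choose $k>2/\varepsilon$ and a point $\xi\in\Theta_{p_0}$ of the dense set with $\|\xi-\theta_0\|<1/k$. Relabelings are isometries, so

$$
\theta_0\in\tilde B(\xi,1/k)\subseteq\tilde B(\theta_0,\varepsilon)\subseteq\Theta_{p_0}.
$$

Both limits follow. ∎

### A.2 Consistency and contraction rates via a partition into boxes

Let $R_n(\theta)=\prod_{i=1}^n(f_\theta/f_0)(X_i,Y_i)$, so that $R_n(\theta_0)=1$ and $\Pi_n(C)=\int_CR_n\,d\Pi\big/\int_\Theta R_n\,d\Pi$.

#### Proof of Theorem 3

*Oscillation of the log-likelihood.* Put $V(x,y)=1+|y|+|x(0)|+L(x)$. Then $\sup_t|x(t)|\le V$ and $\mathbb E_0V^2<\infty$. Let $\theta,\theta'\in\Theta_p$ satisfy $\|\theta-\theta'\|_\infty\le h\le1$. Denote their variances by $v,v'$ and their residuals by $u=y-\mu_\theta(x)$ and $u'=y-\mu_{\theta'}(x)$. By (3.1),

$$
|u|+|u'|\lesssim pV,\qquad |u-u'|\le h+phV+pM_Bh^aV\lesssim ph^aV.
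$$

Since $v,v'\ge\sigma^2_{\min}$, it follows that

$$
2|\log f_\theta-\log f_{\theta'}|\le|\log v-\log v'|+u^2\Big|\frac1v-\frac1{v'}\Big|+\frac{|u-u'|\,|u+u'|}{v'}\lesssim p^2h^aV^2.
$$

Summing over the sample, there is a constant $c_0$, independent of $p$, such that

$$
|\log R_n(\theta)-\log R_n(\theta')|\le p^2h^aS_n,\qquad S_n=c_0\sum_{i=1}^nV(X_i,Y_i)^2. \tag{A.1}
$$

By the strong law, $S_n/n$ converges almost surely to a finite constant $G$.

*Cutting into boxes.* Fix $r\in(0,1]$ and set $h_p=(r/p^2)^{1/a}$. Let $\ell\ge1$ be the longest side length in (3.1). Dividing each side into $\lceil\ell/h_p\rceil$ equal intervals partitions $\Theta_p$ into

$$
N_p\le(2\ell/h_p)^{2p+2}\le(2\ell/h_p)^{4p}
$$

boxes. By (A.1), $\log R_n$ oscillates by at most $rS_n$ on every box, whatever its dimension.

Also by (A.1), $R_n\ge e^{-rS_n}$ on $B_r=\{\theta\in\Theta_{p_0}:\|\theta-\theta_0\|_\infty\le h_{p_0}\}$. This set has positive prior mass under the hypotheses of either part, so

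$$
\int_\Theta R_n\,d\Pi\ge e^{-rS_n}\,\Pi(B_r)>0. \tag{A.2}
$$

In each box $C$ that meets $A_\varepsilon$, fix a nonrandom point $\theta_C\in C\cap A_\varepsilon$. A probability is at most its square root, and hence

$$
\Pi_n(C)\le\sqrt{\Pi_n(C)}\le e^{rS_n}\sqrt{\frac{R_n(\theta_C)\,\Pi(C)}{\Pi(B_r)}}.
$$

Now $\mathbb E_0\sqrt{R_n(\theta_C)}\le e^{-n\varepsilon^2}$ by (1.1), and $\sum_{C\subseteq\Theta_p}\sqrt{\Pi(C)}\le\sqrt{N_p\,\pi(p)}$ by the Cauchy–Schwarz inequality. Therefore

$$
\mathbb E_0\big[e^{-rS_n}\,\Pi_n(A_\varepsilon\cap\Theta_p)\big]\le e^{-n\varepsilon^2}\sqrt{\frac{N_p\,\pi(p)}{\Pi(B_r)}}. \tag{A.3}
$$

*Summing over the dimension.* Put $w=\delta/2-4/a>0$ and $z=(4\ell^2r^{-2/a})^{1/w}$. The tail condition and the inequality $z/p\le e^{z/p-1}$ give

$$
\sqrt{N_p\,\pi(p)}\lesssim\big(4\ell^2r^{-2/a}p^{-w}\big)^p=(z/p)^{wp}\le e^{wz}e^{-wp}.
$$

Here $wz=c_1r^{-\kappa}$, where $\kappa=4/(a\delta-8)$ and $c_1$ is a constant. Summing (A.3) over $p$, we obtain, uniformly in $n$, $r$ and $\varepsilon$,

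$$
\mathbb E_0\big[e^{-rS_n}\,\Pi_n(A_\varepsilon)\big]\lesssim\Pi(B_r)^{-1/2}\exp\{c_1r^{-\kappa}-n\varepsilon^2\}. \tag{A.4}
$$

*Part (i): a fixed partition.* Choose $r$ with $rG<\varepsilon^2/2$. By (A.4), the variables $e^{n\varepsilon^2/2-rS_n}\,\Pi_n(A_\varepsilon)$ have summable expectations, so they tend to zero almost surely. The exponential factor tends to infinity almost surely. Hence $\Pi_n(A_\varepsilon)\to0$ almost surely.

*Part (ii): a shrinking partition.* Take $r=1/n$ and $\varepsilon=n^{-\gamma}$. For large $n$, the set $B_{1/n}$ contains a cube of side $h_{p_0}$, even if $\theta_0$ is a boundary point. The density hypothesis then yields

$$
\Pi(B_{1/n})\gtrsim n^{-d},\qquad d=(2p_0+2)/a. \tag{A.5}
$$

The right-hand side of (A.4) is thus $O\big(n^{d/2}\exp\{c_1n^\kappa-n^{1-2\gamma}\}\big)$. This is summable, because the hypothesis on $a\delta$ says exactly that $\kappa<1-2\gamma$. So $e^{-S_n/n}\,\Pi_n(A_{n^{-\gamma}})\to0$ almost surely, and $e^{-S_n/n}\to e^{-G}>0$ completes the proof. ∎

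#### Proof of Proposition 4

The bounds (A.2), (A.3) and (A.5) use no tail condition. Take $r=1/n$, $\varepsilon=Mn^{-1/2}\log n$ and $m=\lceil(d+2)\eta^{-1}\log n\rceil$. By (A.2) and $\mathbb E_0R_n(\theta)=1$,

$$
\mathbb E_0\big[e^{-S_n/n}\,\Pi_n(\Theta_p)\big]\le\pi(p)/\Pi(B_{1/n}).
$$

Use this for $p>m$ and (A.3) for $p\le m$. Together with (A.5), this gives for large $n$

$$
\mathbb E_0\big[e^{-S_n/n}\,\Pi_n(A_\varepsilon)\big]\lesssim n^de^{-\eta m}+n^{d/2}\,m\,(2\ell/h_m)^{2m}\,e^{-M^2\log^2n}.
$$

The first term is at most $n^{-2}$. The second is at most $e^{(c_2-M^2)\log^2n}$, with $c_2$ independent of $M$. For $M^2>c_2$ both are summable, and we conclude as in Theorem 3(ii). ∎

#### Examples of processes that satisfy Condition 2

These examples are not used in the proofs above. Suppose that a process with continuous trajectories on $[0,1]$ satisfies $\mathbb E|X(t)-X(s)|^q\le c|t-s|^{1+b}$ for some $q\ge2$ and $b>0$. Kolmogorov's criterion (Revuz and Yor, 1999, Chapter I, Theorem 2.1) then gives $\mathbb E[L(X)^q]<\infty$ for every $0<a<b/q$. Consequently, Condition 2 holds with $a=1/4$ in the following cases.

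- **Mean-square Lipschitz processes.** Here $\mathbb E(X(t)-X(s))^2\le c|t-s|^2$, and we take $q=2$ and $b=1$. This is the alternative hypothesis mentioned in the appendix of BCC.
- **Centered Gaussian processes with $\mathbb E(X(t)-X(s))^2\le c|t-s|$.** Here we take $q=6$ and $b=2$. This covers the four Gaussian regressors simulated by BCC: Brownian motion, fractional Brownian motion with Hurst index $0.8$, the Ornstein–Uhlenbeck process, and the process with squared exponential covariance. Only the last of these has Lipschitz trajectories.
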